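# Decay Rates and Finite $L^1$ Gain of Projected Saddle-Point Dynamics for Convex Optimization with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Niederländer and Cortés showed that a projected saddle-point dynamics converges point-wise on nonsmooth separable convex programs with coupling constraints. Under the same hypotheses, we prove that for almost every right-hand side of the equality constraints, the optimality residual, constraint violation and objective error are $o(1/t)$ along every trajectory. For exceptional right-hand sides, the best general exponent for the residual is $1/2$. When the inequality constraints are affine, we also bound the length of any disturbed trajectory linearly in its initial distance to the solutions and the $L^1$ norm of the disturbance. The constant depends only on the constraint matrices. A semiglobal, problem-dependent version holds for separable nonlinear constraints under strict complementarity. In these two cases, point-wise convergence survives sufficiently small clock drifts and delays in the equality coupling.**

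## I. Introduction

Saddle-point dynamics let a network of agents solve a convex program while each agent computes only its own part of the solution. To use such an algorithm, one needs to know how accurate the current state is and how errors affect it. Both questions are difficult when the costs are nonsmooth and have no curvature. We study them for the projected dynamics of Niederländer and Cortés [1]. Their main result [1, Theorem 5.6] states that every trajectory converges to a primal-dual solution, and they leave rate and robustness open.

*Literature Review.* The closest work is the sequel [2], which finds a strict Lyapunov function. It proves exponential convergence when there are only equality constraints and the objective is $\mathcal C^{1,1}$ with positive definite generalized Hessian. The work [3] obtains exponential rates for a related flow under structural assumptions involving strong convexity, polyhedrality or rank. For merely convex problems, [4], [5] give rates for time averages of first-order primal-dual flows, and [6] proves $o(k^{-1/2})$ last-iterate rates for splitting methods. Faster rates are available for different, second-order dynamics with time-dependent coefficients [7], [8].

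Regarding robustness, [9] proves integral input-to-state stability for linear programs. For strongly convex equality-constrained problems, [10] proves input-to-state stability and [11] a finite $L^2$ gain. Bounded delays are treated in [12], in discrete time and under strong convexity.

Our proofs borrow three ideas. The first is the mean-width argument for self-contracted curves [13], [14]. The second is the bounded variation of products of paracontracting matrices [15], [16], which [17] applies to polyhedral Skorokhod problems. The third is the convex-hull representation of weighted least-squares solutions [18].

*Statement of Contributions.* We leave the algorithm of [1] unchanged and assume no smoothness, strong convexity or error bound.

- Under the hypotheses of [1], Theorem 5.3 gives a last-iterate rate $o(1/t)$ for almost every right-hand side. The exceptional set does not depend on the initial condition.
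- Theorem 5.6 gives a finite $L^1$ gain from disturbance to velocity. It is global and independent of the costs for affine inequalities. It is semiglobal for separable nonlinear inequalities under strict complementarity.
- In these two cases, undisturbed trajectories have finite length and rate $o(1/t)$ (Corollary 5.7), and small delays and clock drifts are tolerated (Theorem 5.9).
- Neither theorem extends to all problems. A cost-independent gain exists for every equality matrix only if the inequalities define a polyhedron (Theorem 6.2). One problem in three variables has a trajectory of infinite length whose constraint violation is not $O(t^{-\alpha})$ for any $\alpha>1/2$ (Theorem 6.3).

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The indicator function, tangent cone and normal cone of a closed convex set $G$ are $\iota_G$, $T_G$ and $N_G$.

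### A. Convex Analysis

A *ridge sum* is a finite sum $\sum_j\phi_j(\langle c_j,x\rangle)$ with convex $\phi_j:\mathbb R\to\mathbb R$. Separable convex functions and convex quadratics are examples. We use the following standard facts.

- (Alexandrov [19]) A finite convex function on an open convex set has a second-order Taylor expansion at almost every point.
- (Hoffman [20]) Given $c_1,\dots,c_\ell$, the distance from $y$ to the cone $\{y'\mid\langle c_j,y'\rangle\ge0\ \forall j\}$ is at most a constant times $\max_j[-\langle c_j,y\rangle]^+$.
- ([21, Theorem 18.8]) A closed convex set with nonempty interior is the intersection of its supporting half-spaces at *smooth* boundary points, i.e., points where the normal cone is a ray.
- (Chain rule) If $\Phi$ is convex and both $x(\cdot)$ and $\Phi\circ x$ are differentiable at $t$, then $(\Phi\circ x)'(t)=\langle\xi,\dot x(t)\rangle$ for every $\xi\in\partial\Phi(x(t))$.

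### B. Monotone Dynamical Systems

Let $\mathcal M:\mathbb R^N\rightrightarrows\mathbb R^N$ be maximal monotone with closed domain $D$. Its graph is closed and its resolvent $J=(I+\mathcal M)^{-1}$ is nonexpansive. Define the *residual* $v(z)=\operatorname{dist}(0,\mathcal M(z))$ and consider

$$\dot z(t)\in-\mathcal M(z(t))+w(t),\qquad z(0)\in D.\tag{1}$$

**Theorem 2.1** (Monotone flows [22, Chapter III], [23])**.** *For each locally integrable $w$, (1) has a unique locally absolutely continuous solution on $[0,\infty)$. Two solutions satisfy*

$$\|z(t)-z'(t)\|\le\|z(0)-z'(0)\|+\int_0^t\|w-w'\|.\tag{2}$$

*For $w=0$, write $z(t)=S_tz(0)$. The right derivative exists at every $t\ge0$, belongs to $-\mathcal M(z(t))$, and has norm $v(z(t))$, which is nonincreasing. For every integer $h\ge1$ and $z\in D$,*

$$\|S_hz-J^hz\|\le2\sqrt h\,v(z).\tag{3}$$

## III. Problem Statement

Consider $n$ agents that seek to solve

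$$\min_{x\in\mathbb R^n}\Big\{f(x)=\sum_{i=1}^nf_i(x_i)\ \Big|\ Ax=b,\ g(x)\preceq0\Big\},\tag{4}$$

where $A\in\mathbb R^{p\times n}$ and $f_1,\dots,f_n,g_1,\dots,g_m$ are real-valued and convex. As in [1], the *standing assumptions* are that (4) has a solution and that some $x$ satisfies $Ax=b$, $g(x)\prec0$. The communication graph plays no role in the analysis.

Let $f^*$ be the optimal value, $G=\{x\mid g(x)\preceq0\}$ and $F=f+\iota_G$. The algorithm of [1] is

$$\dot x\in\operatorname{proj}_{T_G(x)}\big(-\partial f(x)-A^\top(Ax-b+\mu)\big),\qquad\dot\mu=Ax-b.\tag{5}$$

For $z=(x,\mu)$, define

$$\mathcal M(z)=\big(\partial F(x)\times\{0\}\big)+Qz+q,\qquad Q=\begin{pmatrix}A^\top A&A^\top\\-A&0\end{pmatrix},\quad q=\begin{pmatrix}-A^\top b\\b\end{pmatrix}.$$

Since $\langle Qz,z\rangle=\|Ax\|^2$, this operator is maximal monotone with domain $D=G\times\mathbb R^p$. Its zeros form the nonempty set $Z$ of primal-dual solutions.

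An absolutely continuous curve in $G$ satisfies $\dot x\perp N_G(x)$ almost everywhere. By Moreau's decomposition, the viable solutions of (5) are therefore exactly the solutions of (1) with $w=0$. A nonzero $w=(w_x,w_\mu)$ models disturbances.

The residual controls the usual error measures. Let $(s,-r)$ be the least-norm element of $\mathcal M(z)$, so that $r=Ax-b$ and $s-A^\top(\mu+r)\in\partial F(x)$. For $(x^*,\mu^*)\in Z$, the subgradient inequalities at $x$ and $x^*$ give

$$\|Ax-b\|\le v(z),\qquad-\|\mu^*\|\,v(z)\le f(x)-f^*\le(\|x-x^*\|+\|\mu\|)\,v(z).\tag{6}$$

Along a solution we abbreviate $v(t)=v(z(t))$. Our goal is to bound $v(t)$ and the length $\int\|\dot z\|$.

## IV. Speed and Length Estimates

The two estimates of this section hold for arbitrary convex data. The first compares speed with displacement.

**Lemma 4.1** (Energy estimate)**.** *For every solution of (5) and $0\le t<t'$,*

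$$(t'-t)\,v(t')^2\le2v(t)\|z(t')-z(t)\|+\Big(2\big(v(t)^2-v(t')^2\big)\int_t^{t'}\|\mu(s)-\mu(t)\|^2ds\Big)^{1/2}.\tag{7}$$

*Proof.* We may take $t=0$. Monotonicity of $\partial F$ gives

$$\|z(t'+\epsilon)-z(t')\|^2+2\int_0^{t'}\|A(x(s+\epsilon)-x(s))\|^2ds\le\|z(\epsilon)-z(0)\|^2.$$

Dividing by $\epsilon^2$ and letting $\epsilon\downarrow0$ yields

$$2\int_0^{t'}\|A\dot x\|^2\le v(0)^2-v(t')^2.\tag{8}$$

Define

$$\Phi(x)=F(x)+\tfrac12\|Ax-b\|^2+\langle\mu(0),Ax\rangle,\tag{9}$$

and let $\mathcal I=\int_0^{t'}\langle\mu(s)-\mu(0),A\dot x(s)\rangle ds$. The vector $-\dot x(s)-A^\top(\mu(s)-\mu(0))$ lies in $\partial\Phi(x(s))$, and at $s=0$ its norm is at most $v(0)$. Convexity and the chain rule give

$$-v(0)\|x(t')-x(0)\|\le\Phi(x(t'))-\Phi(x(0))=-\int_0^{t'}\|\dot x\|^2-\mathcal I.$$

Integration by parts gives

$$\int_0^{t'}\|\dot\mu\|^2=\langle\mu(t')-\mu(0),\dot\mu(t')\rangle-\mathcal I.$$

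Hence $t'v(t')^2\le\int_0^{t'}v^2\le2v(0)\|z(t')-z(0)\|+2|\mathcal I|$. Now bound $|\mathcal I|$ by Cauchy–Schwarz and (8). ∎

The second estimate adapts the mean-width argument of [13], [14] to disturbed trajectories.

**Lemma 4.2** (Length on a unit interval)**.** *There is $K_0$, depending only on $n$ and $\|A\|$, such that every solution of (1) satisfies*

$$\int_t^{t+1}\|\dot z\|\le K_0\Big(\operatorname{diam}z([t,t+1])+\int_t^{t+1}\|w\|\Big).$$

*Proof.* Take $t=0$. Let $R_\sigma$ be the semigroup generated by $-\partial\Phi$, with $\Phi$ as in (9). Using the uniform probability measure on the unit sphere, set

$$\omega(y,\tau)=\int\max_{0\le\sigma\le\tau}\langle\theta,R_\sigma y\rangle\,d\theta,\qquad y\in G.$$

By (2), $\omega$ is $1$-Lipschitz in $y$. We claim that, for some $c=c(n)\in(0,1]$,

$$\omega(R_{\tau'}y,\tau-\tau')\le\omega(y,\tau)-c\|R_{\tau'}y-y\|,\qquad0\le\tau'\le\tau.\tag{10}$$

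Let $\gamma(\sigma)=R_\sigma y-y$. We may assume $\gamma(\tau')\ne0$. For fixed $\sigma'$ and almost every $\sigma\le\sigma'$,

$$\tfrac{d}{d\sigma}\tfrac12\|\gamma(\sigma)-\gamma(\sigma')\|^2\le\Phi(R_{\sigma'}y)-\Phi(R_\sigma y)\le0.$$

Thus $\|\gamma(\sigma')-\gamma(\sigma)\|\le\|\gamma(\sigma')\|$ for $\sigma\le\sigma'$. This implies $\langle\gamma(\sigma),\gamma(\sigma')\rangle\ge0$ and $\|\gamma(\sigma')\|\ge\|\gamma(\sigma)\|/2$.

The unit vectors $e_\sigma=\gamma(\sigma)/\|\gamma(\sigma)\|$, $\sigma\in[\tau',\tau]$, therefore have nonnegative inner products. By Carathéodory's theorem, the least-norm point $e$ of their convex hull has norm at least $\kappa=(n+1)^{-1/2}$. Moreover, $\langle e/\|e\|,e_\sigma\rangle\ge\|e\|$. For $\theta$ within $\kappa/2$ of $-e/\|e\|$, it follows that

$$\langle\theta,\gamma(\sigma)\rangle\le-\kappa\|\gamma(\tau')\|/4\qquad\text{for all }\sigma\in[\tau',\tau].$$

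On this spherical cap, restricting the maximum from $[0,\tau]$ to $[\tau',\tau]$ lowers it by at least $\kappa\|\gamma(\tau')\|/4$. Elsewhere it does not raise it. This proves (10).

Now $\dot x\in-\partial\Phi(x)+u$ with $u=w_x-A^\top(\mu-\mu(0))$. Put $\Omega(s)=\omega(x(s),1-s)$. By (2) and (10),

$$c\|x(s')-x(s)\|\le\Omega(s)-\Omega(s')+2\int_s^{s'}\|u\|,\qquad0\le s\le s'\le1.$$

Let $\delta=\operatorname{diam}z([0,1])$. We have $\Omega(1)=0$ and, by (2), $\Omega(0)\le\delta+\int_0^1\|u\|$. Summing over partitions gives

$$c\int_0^1\|\dot x\|\le\delta+3\int_0^1\|u\|\le(1+3\|A\|)\delta+3\int_0^1\|w\|.$$

Finally, $\dot\mu=r+w_\mu$ with $r=Ax-b$, and

$$\|r(s)\|\le\Big\|\int_0^1r\Big\|+\|A\|\delta\le(1+\|A\|)\delta+\int_0^1\|w\|.$$

This bounds $\int_0^1\|\dot\mu\|$. ∎

## V. Convergence Rate and Robustness

### A. Decay of the Residual

We use an elementary fact, proved by iteration. If $a\ge0$ is locally bounded and $a(2t)\le\frac12a(t)+\beta$ for all large $t$, then $\limsup_{t\to\infty}a(t)\le2\beta$.

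The first result recovers [1, Theorem 5.6], together with the continuous-time counterpart of the rate in [6].

**Proposition 5.1** (Baseline rate)**.** *Under the standing assumptions, every solution of (5) converges to a point of $Z$, and $v(t)=o(t^{-1/2})$.*

*Proof.* Taking $t'=2t$ in (7) gives

$$t\,v(2t)^2\le2v(t)\|z(2t)-z(t)\|+\sqrt{2t}\,v(t)\max_{t\le s\le2t}\|\mu(s)-\mu(t)\|.\tag{11}$$

Let $a(t)=\sqrt t\,v(t)$ and $\delta(t)=\operatorname{diam}z([t,2t])$. For $t\ge1$ we get $a(2t)^2\le7\delta(t)a(t)$, so $a(2t)\le\frac12a(t)+4\delta(t)$.

By (2), $z$ is bounded. Hence $a$ is bounded, $v(t)\to0$, and every cluster point of $z$ lies in $Z$. The distance to such a point is nonincreasing, so $z$ converges. Then $\delta(t)\to0$, and hence $a(t)\to0$. ∎

The last term of (11) is what limits the rate. We show next that it is small for almost every $b$.

**Lemma 5.2** (Multiplier estimate)**.** *Fix $f$, $g$ and $A$. There is a set $\mathcal N$ of Lebesgue measure zero in $E=\operatorname{range}A$ with the following property. If $b\in E\setminus\mathcal N$ satisfies the standing assumptions and a solution of (5) has limit $(x^*,\mu^*)$, then for every $\varepsilon>0$,*

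$$\|\mu(t)-\mu^*\|^2\le\varepsilon\,v(t)\qquad\text{for all large }t.$$

*Proof.* We may assume that $A\ne0$ and that some $b$ satisfies the standing assumptions. The value function $P(b)=\inf\{F(x)\mid Ax=b\}$ is then proper and convex on $E$. It is continuous on the interior $O$ of its domain in $E$, and Slater's condition implies $b\in O$.

For each closed ball $B\subset\mathbb R^n$ with rational center and radius, let $E_B$ be the set of $b\in O$ for which (4) has a solution in $B$. This set is relatively closed in $O$. Let $\mathcal N$ consist of the points of $O$ where $P$ has no second-order expansion, together with the points of each $E_B$ that are not density points of $E_B$. The theorems of Alexandrov and Lebesgue show that $\mathcal N$ is null.

Let $b\notin\mathcal N$. The projection of $-\mu^*$ on $E$ is a subgradient of $P$ at $b$, and hence its gradient. So there is $K>0$ with

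$$P(b+u)\le f^*-\langle\mu^*,u\rangle+K\|u\|^2\qquad\text{for all small }u\in E.\tag{12}$$

Let $(s,-r)$ be the least-norm element of $\mathcal M(z(t))$ and put $\lambda=\mu(t)+r-\mu^*$. Then $\lambda\to0$, and $\lambda\in E$ because $\dot\mu\in E$.

Fix $\eta>0$ and a rational ball $B\ni x^*$ of diameter less than $\eta/2$. Then $b$ is a density point of $E_B$. For large $t$ with $\lambda\ne0$, there is therefore $u$ such that

$$b+u\in E_B,\qquad\Big\|u+\frac{\lambda}{4K}\Big\|\le\frac{\|\lambda\|}{16K}.$$

Let $y\in B$ solve (4) with right-hand side $b+u$. Since $s-A^\top(\mu^*+\lambda)\in\partial F(x)$,

$$P(b+u)=F(y)\ge F(x)+\langle s,y-x\rangle-\langle\mu^*+\lambda,u-r\rangle.$$

Combine this with (12) and $F(x)\ge f^*-\langle\mu^*,r\rangle$. For large $t$ we obtain

$$-\langle\lambda,u\rangle-K\|u\|^2\le v(t)\big(\|y-x\|+\|\lambda\|\big)\le\eta\,v(t).$$

The left side is at least $(\frac3{16}-\frac{25}{256})\|\lambda\|^2/K\ge\|\lambda\|^2/(12K)$. Thus $\|\lambda\|^2\le12K\eta\,v(t)$, which also holds when $\lambda=0$. Consequently,

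$$\|\mu(t)-\mu^*\|^2\le24K\eta\,v(t)+2v(t)^2.$$

The result follows because $K$ does not depend on $\eta$ and $v(t)\to0$. ∎

**Theorem 5.3** (Rate for almost every right-hand side)**.** *Fix $f$, $g$ and $A$, and let $\mathcal N$ be the null set of Lemma 5.2. If $b\notin\mathcal N$ satisfies the standing assumptions, then every solution of (5) converges to a point of $Z$, and*

$$v(t)=o(1/t),\qquad\|Ax(t)-b\|=o(1/t),\qquad|f(x(t))-f^*|=o(1/t).$$

*Proof.* Fix $\varepsilon>0$. For large $t$ we have $\|z(2t)-z(t)\|\le\varepsilon$. By Lemma 5.2 and monotonicity of $v$, the maximum in (11) is at most $2\sqrt{\varepsilon v(t)}$. With $a(t)=t\,v(t)/\varepsilon$, inequality (11) becomes

$$a(2t)^2\le8a(t)+8\sqrt2\,a(t)^{3/2}.$$

The right side is subquadratic, so $a(2t)\le\frac12a(t)+\beta$ for an absolute constant $\beta$. Hence $\limsup t\,v(t)\le2\beta\varepsilon$. Let $\varepsilon\downarrow0$ and use (6). ∎

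The proof does not use separability of $f$. The exponent $1$ for the residual cannot be raised. Indeed, take $f(x)=x_1^{2k}$ with $k\ge2$, the constraint $x_2=b$, and $x_1(0)\ne0$. For every $b$, the quantity $|\dot x_1|\le v(t)$ has exact order $t^{-1-1/(2k-2)}$.

### B. Finite $L^1$ Gain

We now use separability of $f$, together with the following condition on the constraints.

**(S)** There is $z^*=(x^*,\mu^*)\in Z$, with inequality multipliers $\nu^*$, such that each $k$ satisfies one of the following:

- (a) $g_k$ is affine;
- (b) $g_k(x^*)<0$;
- (c) $g_k$ is a ridge sum and $\nu_k^*>0$.

For separable constraints, (S) asks for strict complementarity of the nonlinear constraints at one solution.

Our strategy is to build a Lipschitz Lyapunov function for the resolvent and transfer it to the flow. We start with a linear statement.

**Lemma 5.4** (Sector inclusions)**.** *Let $Q\in\mathbb R^{N\times N}$ satisfy $\langle Qy,y\rangle\ge0$ for all $y$, and let $c_1,\dots,c_\ell\in\mathbb R^N$. There is a seminorm $\Theta_0$ such that $\Theta_0(y^+)+\|y-y^+\|\le\Theta_0(y)$ whenever*

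$$y=y^++Qy^++\sum_j\sigma_jc_j,\qquad\sigma_j\langle c_j,y^+\rangle\ge0\ \text{ for all }j.\tag{13}$$

*Proof.* *Step 1: reduction to finitely many matrices.* For $\mathcal S\subset\{1,\dots,\ell\}$, let $L_{\mathcal S}=\{c_j\mid j\in\mathcal S\}^\perp$. For $\alpha\in\mathbb R^\ell_{\ge0}$, let $H_{\mathcal S,\alpha}y$ be the unique $y'\in L_{\mathcal S}$ with

$$y-\Big(I+Q+\sum_j\alpha_jc_jc_j^\top\Big)y'\perp L_{\mathcal S}.$$

Each of these linear maps satisfies $\langle y,Hy\rangle\ge\|Hy\|^2$. In particular, $\|Hy\|<\|y\|$ unless $Hy=y$. Under (13), $y^+=H_{\mathcal S,\alpha}y$ for $\mathcal S=\{j\mid\langle c_j,y^+\rangle=0\}$ and a suitable $\alpha$.

We claim that $H_{\mathcal S,\alpha}$ lies in the convex hull of the finite set $\mathcal H=\{H_{\mathcal S',0}\}_{\mathcal S'}$. Suppose $\alpha_j>0$, and let $\alpha'$ be $\alpha$ with this entry set to zero. Put $H=H_{\mathcal S,\alpha'}$ and $\beta=\langle c_j,Hc_j\rangle\ge0$. If $\beta=0$, then $Hc_j=0$ and $H_{\mathcal S,\alpha}=H$. Otherwise,

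$$H_{\mathcal S,\alpha}=H-\frac{\alpha_j}{1+\alpha_j\beta}Hc_jc_j^\top H,\qquad H_{\mathcal S\cup\{j\},\alpha'}=H-\frac1\beta Hc_jc_j^\top H.$$

So $H_{\mathcal S,\alpha}$ lies on the segment between $H$ and $H_{\mathcal S\cup\{j\},\alpha'}$. Induction on the number of nonzero entries of $\alpha$ proves the claim.

*Step 2: bounded variation.* Every orbit $y_{k+1}=H_ky_k$ with $H_k\in\mathcal H$ has length at most $K\|y_0\|$, for a constant $K$. This is known [16], and we include a proof by induction on the number of matrices. The empty family is trivial. Let $K'$ be a constant that works for all proper subfamilies.

Let $L$ be the common fixed subspace. The matrices are nonexpansive and fix $L$, so they preserve $L^\perp$, and we may take $y_0\in L^\perp$. For a unit vector $y\in L^\perp$, set

$$\epsilon_y=\min\{1-\|Hy\|\mid H\in\mathcal H,\ Hy\ne y\}>0.$$

An orbit starting within $\epsilon_y/2$ of $y$ stays that close as long as the matrices applied fix $y$. After the first one that does not, its norm is at most $1-\epsilon_y/2$. By compactness, there is $\theta<1$ such that every product containing all the matrices contracts $L^\perp$ by the factor $\theta$.

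Cut the orbit into consecutive minimal blocks that use every matrix, possibly followed by an incomplete block. Each block has length at most $K'+2$ times its initial norm. Thus $K=(K'+2)/(1-\theta)$ works.

*Step 3: the seminorm.* As in [15], let $\Theta_0(y)$ be the supremum of the lengths of finite orbits from $y$. This is a seminorm, and $\Theta_0(Hy)+\|y-Hy\|\le\Theta_0(y)$ for $H\in\mathcal H$. The left side is convex in $H$, so Step 1 finishes the proof. ∎

Curved constraints violate the sign condition in (13). The next lemma shows that the decrease of the Euclidean distance pays for the violation.

**Lemma 5.5** (Lyapunov function for the resolvent)**.** *Under the standing assumptions and (S), for every $R>0$ there is a seminorm $\Theta$ such that*

$$\Theta(Jz-z^*)+\|Jz-z\|\le\Theta(z-z^*)\qquad\text{whenever }\|z-z^*\|\le R.\tag{14}$$

*If $g(x)=Cx-d$, a single $\Theta$, depending only on $A$ and $C$, works for all $z$ and all $z^*\in Z$.*

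*Proof.* Write $Jz=(x,\mu)$, $y=z-z^*$ and $y^+=Jz-z^*$. Slater's condition gives

$$y=y^++Qy^++\Big(\pi_0-\pi_0^*+\sum_{k=1}^m(\nu_k\pi_k-\nu_k^*\pi_k^*),\ 0\Big).$$

Here $\pi_0\in\partial f(x)$, $\pi_k\in\partial g_k(x)$, $\nu_k\ge0$ and $\nu_kg_k(x)=0$. The starred quantities satisfy the same relations at $x^*$ and are fixed independently of $z$. Define

$$\beta_k=g_k(x)-g_k(x^*)-\langle\pi_k^*,x-x^*\rangle\ge0,\qquad\delta_k=\langle\nu_k\pi_k-\nu_k^*\pi_k^*,x-x^*\rangle.$$

Complementarity yields

$$(\nu_k-\nu_k^*)\big(\langle\pi_k^*,x-x^*\rangle+\beta_k\big)=(\nu_k-\nu_k^*)\big(g_k(x)-g_k(x^*)\big)\ge0.\tag{15}$$

Together with $\langle\pi_k,x-x^*\rangle\ge g_k(x)-g_k(x^*)$, this gives $\delta_k\ge\nu_k^*\beta_k\ge0$. Moreover,

$$\sum_k\delta_k\le\delta:=\langle y-y^+,y^+\rangle\le R\big(\|y\|-\|y^+\|\big).\tag{16}$$

If $k$ is of type (b), then $\nu_k^*=0$ and $g_k\le0$ on a ball of some radius $\epsilon$ about $x^*$. Testing the subgradient inequality on that ball gives $\epsilon\|\nu_k\pi_k\|\le\delta_k$.

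For the other indices, write

$$\nu_k\pi_k-\nu_k^*\pi_k^*=\nu_k(\pi_k-\pi_k^*)+(\nu_k-\nu_k^*)\pi_k^*.$$

The first term, like $\pi_0-\pi_0^*$, is a combination of fixed ridge directions. Its coefficients obey the sign condition in (13), because scalar subdifferentials are monotone. By (15), the second term obeys that condition up to $\beta_k$. We have $\beta_k=0$ for type (a) and $\beta_k\le\delta/\nu_k^*$ for type (c).

Thus there are vectors $c_1,\dots,c_\ell$ and a constant $K_1$, independent of $z$, such that

$$y=y^++Qy^++\sum_j\sigma_jc_j+e,\qquad\|e\|\le K_1\delta,\qquad\operatorname{sign}(\sigma_j)\langle c_j,y^+\rangle\ge-K_1\delta.$$

There are finitely many sign patterns. Hoffman's bound therefore gives $\hat y^+$ with $\|\hat y^+-y^+\|\le K_2\delta$ and $\sigma_j\langle c_j,\hat y^+\rangle\ge0$ for all $j$. The point $\hat y=\hat y^++Q\hat y^++\sum_j\sigma_jc_j$ lies within $K_3\delta$ of $y$. Applying Lemma 5.4 to $(\hat y,\hat y^+)$ gives

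$$\Theta_0(y^+)+\|y-y^+\|\le\Theta_0(y)+K_4\delta,$$

with constants independent of $z$. By (16), $\Theta=\Theta_0+K_4R\|\cdot\|$ satisfies (14).

If $g$ is affine, treat every $k$ as type (a). Then (13) holds exactly, where the $c_j$ are the coordinate vectors of $\mathbb R^n$ and the rows of $C$, padded with zeros. Take $\Theta=\Theta_0$. ∎

We can now bound the length of disturbed trajectories.

**Theorem 5.6** (Finite $L^1$ gain)**.** *Under the standing assumptions, consider the inequality*

$$\int_0^t\|\dot z\|\le\Gamma\,\Delta(t),\qquad\Delta(t)=\|z(0)-z^*\|+\int_0^t\|w\|.\tag{17}$$

*(i) If $g(x)=Cx-d$, there is $\Gamma$, depending only on $A$ and $C$, such that (17) holds for every solution of (1), every $z^*\in Z$ and every $t$.*

*(ii) If (S) holds at $z^*$, then for every $R>0$ there is $\Gamma$, depending on $R$, $z^*$ and the problem, such that (17) holds for every solution of (1) and every $t$ with $\Delta(t)\le R$.*

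*Proof.* Put $R=\infty$ in case (i). Let $V(z)=\Theta(z-z^*)$ have Lipschitz constant $\Lambda$. In Steps 1 and 2, $z$ ranges over the points of $D$ within distance $R$ of $z^*$. This set is invariant under $J$ and $S_t$.

*Step 1: decrease along the flow.* Fix an integer $h\ge256(\Lambda+1)^2$. Write $v_0=v(z)$, $v_h=v(S_hz)$ and $\chi=v_0^2-v_h^2$. On $[0,h]$ we have $\|\mu(s)-\mu(0)\|\le hv_0$, so (7) gives

$$hv_0^2-h\chi\le2v_0\|S_hz-z\|+v_0\sqrt{2h^3\chi}\le2v_0\|S_hz-z\|+\tfrac12hv_0^2+h^2\chi.$$

Since $\chi\le2v_0(v_0-v_h)$,

$$hv_0\le4\|S_hz-z\|+8h^2(v_0-v_h).\tag{18}$$

Iterating (14) gives $V(J^hz)+\|J^hz-z\|\le V(z)$. By (3) and the choice of $h$,

$$V(S_hz)+\|S_hz-z\|\le V(z)+2(\Lambda+1)\sqrt h\,v_0\le V(z)+\tfrac h8v_0.$$

Combining this with (18), we obtain

$$V(S_hz)+2h^2v(S_hz)+\tfrac h8v(z)\le V(z)+2h^2v(z).\tag{19}$$

*Step 2: a Lipschitz Lyapunov function.* The residual may be discontinuous, so we replace it by

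$$\rho(z)=\max_{0\le s\le1}\|S_sz-z\|.$$

This function is $2$-Lipschitz and satisfies $\rho\le v$. Lemma 4.2 gives $v(S_1z)\le2K_0\rho(z)$.

Set $K=\Lambda+4h^2K_0$. Choose an integer $k$ with $kh\ge8(K+1)$, and put $\sigma=kh+1$. Apply (19) $k$ times, starting from $S_1z$. Since $v$ is nonincreasing along the flow,

$$V(S_\sigma z)+\tfrac{kh}8v(S_\sigma z)\le V(S_1z)+2h^2v(S_1z)\le V(z)+K\rho(z).$$

Hence $U=V+(K+1)\rho$ satisfies

$$U(S_\sigma z)\le U(z)-\rho(z).\tag{20}$$

The function $U$ is nonnegative, vanishes at $z^*$, and has Lipschitz constant $\Lambda'=\Lambda+2K+2$.

*Step 3: disturbances.* Set $w=0$ after time $t$ and continue the solution. By (2), it stays within distance $R$ of $z^*$. Let $z_j=z(j\sigma)$ and $\epsilon_j=\int_{j\sigma}^{(j+1)\sigma}\|w\|$. By (2) and (20),

$$U(z_{j+1})\le U(z_j)-\rho(z_j)+\Lambda'\epsilon_j.$$

Therefore $\sum_j\rho(z_j)\le\Lambda'\Delta(t)$.

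On $[j\sigma,(j+1)\sigma]$, inequality (2) gives $\|z(s)-z_j\|\le\sigma\rho(z_j)+\epsilon_j$. Applying Lemma 4.2 on each unit subinterval yields

$$\int_{j\sigma}^{(j+1)\sigma}\|\dot z\|\le K_0\big(2\sigma^2\rho(z_j)+(2\sigma+1)\epsilon_j\big).$$

Summing over $j$ proves (17) with $\Gamma=K_0(2\sigma^2\Lambda'+2\sigma+1)$. This constant depends only on $\Lambda$ and $K_0$. ∎

**Corollary 5.7** (Finite length and uniform rate)**.** *In both cases of Theorem 5.6, every solution of (5) has finite length and obeys the three estimates of Theorem 5.3, even if $b\in\mathcal N$. In case (i), for all separable convex costs and all $b,d$ satisfying the standing assumptions,*

$$v(t)\le\Gamma\operatorname{dist}(z(0),Z)/t,\qquad t>0.$$

*Proof.* For $w=0$, the left side of (17) is $\int_0^tv$. Since $v$ is nonincreasing, $t\,v(t)\le\int_0^tv$ and $t\,v(t)\le2\int_{t/2}^\infty v\to0$. Now use (6). ∎

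*Remark* 5.8 (Condition (S) is typical). Suppose all $g_k$ are ridge sums and the solution set of (4) is bounded. Replace $g\preceq0$ by $g\preceq d$. Then (S) holds for almost every $d$ satisfying Slater's condition.

Indeed, solutions exist for all such $d$, and the optimal value is convex and nonincreasing in $d$. Almost everywhere it is differentiable, with gradient $-\nu^*$. On each line parallel to the $k$th axis, there is at most one point where $\nu_k^*=0$ and every decrease of $d_k$ raises the value. By Fubini's theorem, for almost every $d$, each constraint with $\nu_k^*=0$ is therefore inactive at some solution. The average of these solutions satisfies (S). •

### C. Asynchronous Implementation

Suppose that each variable runs on its own clock and uses outdated values in the terms coming from the equality constraints:

$$\dot z_i(t)=-\gamma_i(t)\Big(\zeta_i(t)+\sum_jQ_{ij}z_j(t-\tau_{ij}(t))+q_i\Big),\qquad\zeta(t)\in\partial F(x(t))\times\{0\}.\tag{21}$$

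We set $z(t)=z(0)$ for $t\le0$. The rates $\gamma_i$ and delays $\tau_{ij}$ are arbitrary measurable functions with $|1-1/\gamma_i|\le\varepsilon$ and $0\le\tau_{ij}\le\tau$. This includes sample-and-hold communication. The subgradients and the normal cone are evaluated at the current state, which is a purely local operation when $G$ is a box.

**Theorem 5.9** (Point-wise convergence under asynchrony)**.** *Let $\Gamma$ be given by Theorem 5.6(i), or by Theorem 5.6(ii) with $R>2\|z(0)-z^*\|$. If*

$$\varepsilon+\tau\|Q\|_F\le\frac1{2\Gamma},$$

*then every locally absolutely continuous solution of (21) on $[0,\infty)$ has length at most $2\Gamma\|z(0)-z^*\|$ and converges to a point of $Z$.*

*Proof.* The curve solves (1) with

$$w_i=(1-1/\gamma_i)\dot z_i+\sum_jQ_{ij}\big(z_j(t)-z_j(t-\tau_{ij}(t))\big).$$

Thus $\|w(t)\|\le\varepsilon\|\dot z(t)\|+\|Q\|_F\int_{t-\tau}^t\|\dot z\|$, and so $\int_0^t\|w\|\le\frac1{2\Gamma}\int_0^t\|\dot z\|$.

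As long as $\Delta(t)\le R$, inequality (17) gives $\Delta(t)\le\Delta(0)+\frac12\Delta(t)$. Hence $\Delta(t)\le2\Delta(0)<R$. By continuity this holds for all $t$, which proves the length bound and convergence.

Since $w-\dot z\in\mathcal M(z)$ is integrable, it tends to zero along a sequence of times going to infinity. The graph of $\mathcal M$ is closed, so the limit lies in $Z$. ∎

For affine constraints, this margin is the same for all costs, right-hand sides and initial conditions.

## VI. Counterexamples

This section shows that the restrictions in Theorems 5.3 and 5.6 cannot simply be dropped. The examples have linear costs and are compatible with the complete graph. Both use the following continuity property.

**Lemma 6.1** (Dependence on the constraint set)**.** *Fix a linear cost, $A$ and $b$. Let $G_j,G$ be nonempty closed convex sets with $\operatorname{dist}(\cdot,G_j)\to\operatorname{dist}(\cdot,G)$ locally uniformly. If the initial conditions converge, then the corresponding solutions of (5) converge uniformly on bounded intervals.*

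*Proof.* The velocity and the normal component of the field are bounded by the norm of the unprojected affine field. By Gronwall's inequality, they and the solutions are uniformly bounded on a bounded interval. For $\xi\in N_G(x)$ we have $\langle\xi,x'-x\rangle\le\|\xi\|\operatorname{dist}(x',G)$. Hence

$$\tfrac d{dt}\|z_j-z\|^2\le K\big(\operatorname{dist}(x_j,G)+\operatorname{dist}(x,G_j)\big),$$

and the right side tends to zero uniformly on that interval. ∎

The first result is a converse to Theorem 5.6(i).

**Theorem 6.2** (Uniform gain forces polyhedrality)**.** *Suppose $g(x)\prec0$ for some $x$ and $G$ is not a polyhedron. There is $A\in\mathbb R^{1\times n}$ with the following property. For every $\Gamma$, some linear cost and some $b$ satisfy the standing assumptions and admit a solution of (5) longer than $\Gamma\operatorname{dist}(z(0),Z)$.*

*Proof.* The smooth boundary points of $G$ have infinitely many unit normals. Let $a$ be an accumulation point of these normals and put $A=a^\top$. Choose a smooth point $\bar x$ with normal $\pi$ such that

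$$a=\langle a,\pi\rangle\pi+\epsilon e,\qquad e\perp\pi,\quad\|e\|=1,$$

where $\epsilon>0$ is as small as we wish. Put $b=A\bar x$. The hyperplane $Ax=b$ does not support $G$, so Slater's condition holds.

For $\delta>0$, take $f(x)=-2\delta\langle\pi,x\rangle$ and $z(0)=(\bar x,\delta)$. Then $\bar z=(\bar x,0)\in Z$. The curve $(z-\bar z)/\delta$ solves (5) for the set $(G-\bar x)/\delta$, with cost $-2\langle\pi,x\rangle$, zero right-hand side and initial point $(0,1)$. As $\delta\downarrow0$, it converges to the solution for the half-space $\langle\pi,x\rangle\le0$, by Lemma 6.1.

That solution has $x=ue$, where

$$\dot u=-\epsilon(\epsilon u+\mu),\qquad\dot\mu=\epsilon u.$$

Indeed, this system keeps $u^2+\mu^2\le1$, so the component of the unprojected field along $\pi$ stays positive. The system is asymptotically stable and satisfies $\frac d{dt}\frac12(u^2+\mu^2)=-\dot\mu^2$. Therefore

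$$\tfrac12=\int_0^\infty\dot\mu^2\le\epsilon\int_0^\infty|\dot\mu|.$$

Length is lower semicontinuous. For small $\delta$, the original solution thus has length at least $\delta/(4\epsilon)$, whereas $\operatorname{dist}(z(0),Z)\le\delta$. ∎

Infinitely many such slow spirals can occur in a single problem.

**Theorem 6.3** (Infinite length and slow decay)**.** *There is a convex $\phi:\mathbb R^2\to\mathbb R$ such that the problem*

$$\min\{x_3\mid x_2=0,\ \phi(x_1,x_2)-x_3\le0\}$$

*satisfies the standing assumptions and has a solution of (5) with $\int_0^\infty|x_2(t)|^\beta dt=\infty$ for all $\beta\in[1,2)$. This solution has infinite length, and its constraint violation is not $O(t^{-\alpha})$ for any $\alpha>1/2$.*

*Proof.* Let $\mathcal C$ be the set of convex $\phi:\mathbb R^2\to\mathbb R$ with $\phi\ge\|\cdot\|$. It is completely metrizable under locally uniform convergence, and each of its elements satisfies the standing assumptions. Let $z^\phi$ be the solution starting from $(0,0,\phi(0,0),0)$. For $\beta\in[1,2)$ and $k\ge1$, Lemma 6.1 shows that

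$$\mathcal O_{\beta,k}=\Big\{\phi\in\mathcal C\ \Big|\ \int_0^\infty|x_2^\phi|^\beta>k\Big\}$$

is open. We show that it is dense. Baire's theorem, applied to rational $\beta$ and integer $k$, then gives the first assertion, because $x_2^\phi$ is bounded. The other assertions follow from it, since $\dot\mu=x_2$.

*The perturbation.* Given $\phi\in\mathcal C$, let $\phi_*=\min\phi(\cdot,0)$. Choose $\bar\mu$ with $\phi(x_1,x_2)\ge\phi_*-\bar\mu x_2$ everywhere. For $\eta>0$ and $\epsilon\ge0$, put

$$\psi_\epsilon=\phi_*+\eta-\bar\mu x_2+\eta\,|x_2-\epsilon(x_1-\bar x_1)|,\qquad\phi_\epsilon=\max\{\phi,\psi_\epsilon\}\in\mathcal C.$$

The function $\phi_0$ does not depend on $\bar x_1$. We can therefore choose $\bar x_1$ with $\phi(\bar x_1,0)<\phi_*+\eta$ and $\bar x_1\ne\lim_tx_1^{\phi_0}(t)$.

We have $0\le\phi_0-\phi\le\eta(1+|x_2|)$, and $\phi_\epsilon\to\phi_0$ as $\epsilon\downarrow0$. It thus suffices to show that $\phi_\epsilon\in\mathcal O_{\beta,k}$ for fixed $\eta$ and small $\epsilon>0$.

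Near $(\bar x_1,0)$ we have $\phi_\epsilon=\psi_\epsilon$. For $\epsilon>0$, it follows that the only primal-dual solution is $\bar z=(\bar x_1,0,\phi_*+\eta,\bar\mu)$. Choose a closed ball $B$ about $\bar z$, of radius $\varrho$ independent of $\epsilon$, that excludes the limit of $z^{\phi_0}$. Take it small enough that $\psi_\epsilon>\phi$ and $|\mu+x_2-\bar\mu|\le\eta/2$ on $B$. Within $B$, the set $G$ is a wedge with edge

$$L=\{x\mid x_2=\epsilon(x_1-\bar x_1),\ x_3=\phi_*+\eta-\bar\mu x_2\}.$$

*A small residual forces $x\in L$.* Let $z\in B\cap D$ with $x\notin L$. Every normal to $G$ at $x$ has the form $\nu(\mp\eta\epsilon,\kappa,-1)$, with $\nu\ge0$ and $\kappa=-\bar\mu\pm\eta$. Every $\zeta\in\mathcal M(z)$ then satisfies

$$|\zeta_2+\kappa\zeta_3|=|\mu+x_2+\kappa|\ge\eta/2.$$

Hence $v(z)\ge v_*:=\eta/\big(2(1+|\bar\mu|+\eta)\big)$.

*The slow spiral.* Since $z^{\phi_0}$ converges to a point outside $B$, there is $t_0\ge1$ with

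$$z^{\phi_0}(t_0)\notin B,\qquad K_0\operatorname{diam}z^{\phi_0}([t_0-1,t_0])<v_*.$$

By Lemma 6.1, the same holds for $z=z^{\phi_\epsilon}$ when $\epsilon>0$ is small. Lemma 4.2 then gives $v(t)<v_*$ for all $t\ge t_0$.

This solution converges to $\bar z$, so $\|z(t_1)-\bar z\|=\varrho$ at some $t_1>t_0$. Afterwards it stays in $B$, and hence $x(t)\in L$. The normals at these points are orthogonal to $L$. For almost every $t\ge t_1$, we therefore have

$$\tfrac d{dt}\tfrac12\|z-\bar z\|^2=-x_2^2,\qquad|x_2|\le\epsilon\varrho.$$

Consequently,

$$\int_{t_1}^\infty|x_2|^\beta\ge(\epsilon\varrho)^{\beta-2}\int_{t_1}^\infty x_2^2=\tfrac12\varrho^\beta\epsilon^{\beta-2}.$$

This exceeds $k$ for small $\epsilon$. ∎

## VII. Conclusions

Under the hypotheses of [1], the residual of the projected saddle-point dynamics is $o(1/t)$ for almost every right-hand side and $o(t^{-1/2})$ for all of them. Neither exponent can be raised. With affine inequalities, the dynamics has a finite $L^1$ gain that is independent of the costs. With separable nonlinear inequalities and strict complementarity, it has a semiglobal one. Each gain yields a positive margin for delays and clock drifts.

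The gain comes from a compactness argument, so we do not give a practical estimate of that margin. We also leave open whether strict complementarity is needed for separable constraints, and whether trajectories for arbitrary convex constraints have finite length for almost every right-hand side.
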